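# When Is the Approximate Subdifferential Dual to the Singular Set?

Claude

*Autonomous unpublished manuscript*

**Abstract:** By a theorem of Henrion, every compact subset of a Euclidean space is homeomorphic to an approximate subdifferential. We ask what this topology says about the function. Let $f$ be locally Lipschitzian on $\mathbb R^n$ and approximately concave at $z$. Suppose that $K=\partial_af(z)$ has at least two points, all of them extreme in its convex hull, so that $K$ embeds radially into $S^{n-1}$. We consider small neighbourhoods of $z$ and let $\varepsilon\to0$. The set where the subdifferential has diameter less than $\varepsilon$ then has, in the limit, the shape of $K$. Its complement has the local homotopy type of the cone over $S^{n-1}\setminus K$, and its local homology is the reduced Čech cohomology of $K$. Both statements can fail for every possible $K$ containing a non-extreme point. For viscosity solutions of Tonelli Hamilton–Jacobi equations, the second statement holds for the singular set itself.

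**Key Words:** Approximate subdifferential, singular set, approximately concave function, Alexander duality, shape, medial axis.

## 1 Introduction

Henrion [11] showed that the approximate subdifferential of a Lipschitzian function can have the topological type of any compact subset of a Euclidean space (see also [12]). His proof places the given set on an ellipsoid and takes the minimum of the corresponding linear forms. The subdifferential may thus be a torus, a knot or a Cantor set. What does this mean for the function near the point in question?

We answer this question for functions sharing two features of his construction: approximate concavity at the point, and extremality of the subgradients at that point. In a limiting sense defined below, a small ball splits into an almost regular and a singular part just as a sphere splits into the subdifferential and its complement (Theorems 3.1 and 3.2). Extremality is exactly the condition on the subdifferential which guarantees this (Theorem 3.3). For Tonelli Hamilton–Jacobi equations no limit is needed (Theorem 3.4).

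The closest earlier result known to us is due to Hebda [10]. For the cut locus of a point in a Riemannian manifold, he proved a duality between local homology and the Čech cohomology of the set of minimizing geodesics. Theorem 3.4 determines the local homotopy type, which also detects knotting, and it covers distance functions to arbitrary closed sets. Its proof localizes the deformation by which Cannarsa, Cheng and Fathi [4] obtained local contractibility and the global homotopy type of singular sets (see also [13], [18]).

Theorems 3.1 and 3.2 require neither an equation nor a modulus of semiconcavity. In this generality there are no characteristics, and proximal points need not be unique. Their role is taken by the continuous approximate retraction of Lemma 3.2. This lemma also extends the propagation theorem of Albano and Cannarsa [2] to approximately concave functions, with continuous arcs in place of Lipschitzian ones. For earlier work on general moduli see [1].

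## 2 Basic Definitions and Properties

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitzian. We write $B(x,r)$ for open balls, $B_r=B(0,r)$ and $K_\delta=K+B_\delta$. Homology and cohomology have integer coefficients.

**Definition 2.1 (subdifferentials):** The Dini subdifferential $\partial^-f(x)$ consists of all $p$ with $f(y)\ge f(x)+\langle p,y-x\rangle+o(|y-x|)$. The approximate subdifferential is $\partial_af(z)=\limsup_{x\to z}\partial^-f(x)$. Clarke's subdifferential is $\partial_cf(z)=\operatorname{co}\partial_af(z)$.

We use the following standard facts (for the first two see [8], [17]).

1. The maps $\partial_af$ and $\partial_cf$ are upper semicontinuous with nonempty compact values. The set $\partial_cf(x)$ is the convex hull of the limits of gradients at $x$.
2. If $t\mapsto f(x+th)-ct$ has a local minimum at $t$, then $c=\langle p,h\rangle$ for some $p\in\partial_af(x+th)$.
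3. Let $G$ map a metric space $Y$ to nonempty convex subsets of $\mathbb R^m$. If every point has a neighbourhood on which the values of $G$ have a common element, then a partition of unity gives a continuous selection of $G$. In particular, an open subset of $Y\times\mathbb R^m$ with nonempty convex slices projects onto $Y$ by a homotopy equivalence.

**Definition 2.2 (singular sets):** Put
$$\Sigma_\varepsilon=\{x\mid\operatorname{diam}\partial_af(x)\ge\varepsilon\},\qquad \Sigma=\bigcup_{\varepsilon>0}\Sigma_\varepsilon,\qquad R(\varepsilon,r)=B_r\setminus\Sigma_\varepsilon .$$

The sets $\Sigma_\varepsilon$ are closed. They are analogues of the $\lambda$-medial axes of [7].

**Definition 2.3 (germ maps):** Let $Y,Y'\subseteq\mathbb R^n$ contain $0$. A *germ map* $Y\to Y'$ is a continuous map $\phi:Y\cap B_r\to Y'$, for some $r>0$, with $\phi^{-1}(0)=\{0\}$. A *germ homotopy* is a homotopy, defined on some $Y\cap B_r$, which consists of germ maps.

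By excision, the local homology $H_q(Y,Y\setminus\{0\})$ is invariant under germ homotopy equivalences. For $U\subseteq S^{n-1}$ let $\operatorname{cone}U=\{0\}\cup\{t\theta\mid t>0,\ \theta\in U\}$. Maps and homotopies between subsets of the sphere extend radially to germ maps and germ homotopies between their cones.

**Definition 2.4 (equivalent sequences):** Two increasing sequences of germs $(X_k)$, $(Y_k)$ are *equivalent* if, after passing to subsequences, there are germ maps
$$X_1\to Y_1\to X_2\to Y_2\to\cdots$$
such that the composite of any two consecutive maps is germ homotopic to the inclusion. For decreasing sequences of spaces, reverse the arrows and use ordinary maps and homotopies.

Equivalent sequences have the same limit under every homotopy functor, and passing to a mutually cofinal sequence does not affect equivalence. The *shape* of a compact set $K$ is the equivalence class of $(K_{1/k})$. It depends only on the topological type of $K$, see [14].

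## 3 Results

We normalize $z=0$ and $f(0)=0$, and let $L$ be a Lipschitz constant of $f$ near $0$. Put
$$K=\partial_af(0),\qquad C=\operatorname{co}K,\qquad g_A(h)=\min_{p\in A}\langle p,h\rangle,\qquad g=g_C .$$
*Throughout, $K$ has at least two points.* We consider three conditions.

**(B1)** For each $\kappa>0$ there is $r>0$ such that
$$f(y)\le f(x)+\langle p,y-x\rangle+\kappa|y-x|\qquad\text{for all }x,y\in B_r,\ p\in\partial_cf(x).$$

**(B2)** Every point of $K$ is an extreme point of $C$.

**(B3)** For all $x$ near $0$ and all $p\in\partial_af(x)$ one has $H(x,p)=0$. Here $H$ is a Tonelli Hamiltonian: it is of class $C^2$, superlinear in $p$, and $H_{pp}$ is positive definite.

Condition (B1) is approximate concavity at $0$ (see [15], [19]). Adding two instances of it gives
$$\langle q-p,y-x\rangle\le2\kappa|y-x|\qquad(x,y\in B_r,\ p\in\partial_cf(x),\ q\in\partial_cf(y)).\tag1$$
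Taking one of the two points to be $0$ in (B1) and (1), and using upper semicontinuity, we get
$$f(x)=g(x)+o(|x|),\qquad \max_{p\in\partial_cf(x)}\langle p,x\rangle\le g(x)+o(|x|).\tag2$$

Under (B2), $K$ is the set of all extreme points of $C$, so $C\setminus K$ is convex. Fix a point $o$ in the relative interior of $C$ and put $\pi(w)=(w-o)/|w-o|$. Then $\pi$ maps the relative boundary of $C$ homeomorphically onto a great sphere $S'\subseteq S^{n-1}$. Thus $K'=\pi(K)$ is a copy of $K$. Put
$$U=S^{n-1}\setminus K',\qquad U_k=S^{n-1}\setminus\{\theta\in S'\mid\operatorname{dist}(\theta,K')\le1/k\}.$$
The open sets $U_k$ increase to $U$.

Condition (B3) says that $f$ is a viscosity solution of $H(x,\nabla f)=0$ near $0$. It holds for the functions in [11, Theorem 3.2]. It also holds, in a chart, for the distance to any closed subset of a complete Riemannian manifold, at points outside that subset. Let $\Theta_t$ be the Hamiltonian flow at time $-t$. Two classical consequences of (B3) will be used (see [5], [16], [4]):

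**(F1)** For some $c>0$, the function $f-\frac c2|\cdot|^2$ is concave near $0$.

**(F2)** There are $r_1,t_0>0$ with the following property. If $|x|<r_1$, $p\in\partial_af(x)$, $0<t\le t_0$ and $(y,q)=\Theta_t(x,p)$, then $\partial_af(y)=\{q\}$.

**Lemma 3.1:**

1. *(B1) holds if $f=\min_{t\in T}F(\cdot,t)$, where $T$ is compact and $F$, $\nabla_xF$ are continuous.*
2. *(B1) holds if $K$ has one-dimensional Hausdorff measure zero.*
3. *(B1) implies that $K$ lies in the boundary of $C$ in $\mathbb R^n$.*
4. *(B3) implies (B1) and (B2).*

*Proof:*

ad 1.: By uniform continuity of $\nabla_xF$, the inequality holds for active gradients. Their convex hull is $\partial_cf(x)$.

ad 2.: No projection of $K$ to a line contains an interval. By compactness, for given $\kappa$ there is $\delta>0$ such that no set $\langle K_\delta,h\rangle$ with $|h|=1$ contains an open interval of length $\kappa$. Choose $r$ with $\partial_af(x)\subseteq K_\delta$ on $B_r$.

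Suppose that the inequality in (B1) fails for a point of differentiability $x$, for $p=\nabla f(x)$ and for $y=x+\ell h$ with $\ell>0$, $|h|=1$. Take $c\notin\langle K_\delta,h\rangle$ with $\langle p,h\rangle<c<\langle p,h\rangle+\kappa$. Then $f(x+th)-ct$ attains its minimum over $[0,\ell]$ at an interior point, contradicting fact 2. So the inequality holds for gradients, and it passes to their limits and convex combinations.

ad 3.: By (2), $\partial^-f(0)=\emptyset$, since $C$ is not a singleton. Hence each $p\in K$ is a limit of points $p_k\in\partial^-f(x_k)$ with $0\ne x_k\to0$. By (2), a cluster point $h$ of $x_k/|x_k|$ satisfies $\langle p,h\rangle=g(h)$.

ad 4.: Use (F1) and the strict convexity of $H(0,\cdot)$. □

The next lemma is the main tool. Mollified gradient flows were used to propagate singularities in [6], and finite nets of directions are familiar from self-contracted curves [9]. Here the mollification scale tends to zero along a single trajectory.

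**Lemma 3.2:** *Assume (B1). Let $A\subseteq C$ be nonempty, compact and convex, and let $\gamma>0$. Put $c_n=4^{7^n}$. There is a continuous map $\rho$, defined near $0$, such that*

1. $\operatorname{dist}(A,\partial_cf(\rho(x)))\le c_n\gamma$;
2. $\rho(x)=x$ *if* $\operatorname{dist}(A,\partial_cf(x))\le\gamma/2$;
3. $|\rho(x)-x|\le\frac{10}{\gamma}\,(g_A(x)-g(x))+o(|x|)$.

*Proof:* Fix a closed ball $D$ centred at $0$ on which (B1) holds with $\kappa=\gamma/2$. Let $\Lambda\ge\gamma$ be a common Lipschitz constant on $D$ of the functions $F_p=f-\langle p,\cdot\rangle$, $p\in A$. Put $\lambda=10\Lambda/\gamma$ and
$$E(x,p)=\max_{y\in D}\,[F_p(y)-F_p(x)-\gamma|y-x|],\qquad e(x)=\min_{p\in A}E(x,p).$$
Both functions are continuous and nonnegative for $x\in D$, and $E$ is convex in $p$. By (B1), $e(x)=0$ whenever $\operatorname{dist}(A,\partial_cf(x))\le\gamma/2$.

For $p\in A$ and $y\in D$ we have $F_p(y)\le\frac\gamma2|y|$, which is at most $\gamma|y-x|$ if $|y|\ge2|x|$. If $|y|\le2|x|$, then $F_p(y)\le o(|x|)$ by (2). Therefore
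$$e(x)\le g_A(x)-g(x)+o(|x|).$$
So it suffices to construct a continuous $\rho$ satisfying assertion 1 and
$$|\rho(x)-x|\le10\,e(x)/\gamma .\tag3$$

*Construction.* If $e(x)=0$, put $\rho(x)=x$. In this case $x$ is a local maximizer of $F_p-\gamma|\cdot-x|$ for some $p\in A$. Hence $\operatorname{dist}(p,\partial_cf(x))\le\gamma$, and assertion 1 holds.

On the open set $\{e>0\}$, fact 3 gives a continuous $p(x)\in A$ with $E(x,p(x))<2e(x)$. Write $F=F_{p(x)}$. Let $\chi$ be a smooth probability density supported in $B_1$, and put
$$F^s(\xi)=\int F(\xi+sw)\chi(w)\,dw,\qquad v(\xi,s)=\nabla F^s(\xi).$$
Then $|F^s-F|\le\Lambda s$ and $|\partial_sF^s|\le\Lambda$. Average (B1) over the base points $\xi+sw$ and use $3\Lambda=0.3\,\gamma\lambda$. This gives
$$F(y)\le F(\xi)+\langle v(\xi,s),y-\xi\rangle+0.5\,\gamma|y-\xi|+0.3\,\gamma\lambda s\qquad(y\in D).\tag4$$

Put $s_0=e(x)/\Lambda$ and solve, for decreasing $s\in(0,s_0]$,
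$$\xi'(s)=-\lambda\,\frac{v(\xi(s),s)}{\max\{|v(\xi(s),s)|,\gamma\}},\qquad\xi(s_0)=x .$$
The solution is unique and $\lambda$-Lipschitzian. For $x$ near $0$, all points involved stay in $D$. Define $\rho(x)=\lim_{s\downarrow0}\xi(s)$. Since $\lambda s_0=10e(x)/\gamma$, (3) holds.

For fixed $s>0$, the point $\xi(s)$ depends continuously on $x$, and $|\xi(s)-\rho(x)|\le\lambda s$. Thus $\rho$ is continuous on $\{e>0\}$. By (3), it is also continuous at the zeros of $e$.

*Proof of assertion 1 for $e(x)>0$.* Write $v(s)=v(\xi(s),s)$. If $|v|\ge m\ge\gamma$ on $(0,t]$, then $-\frac d{ds}F^s(\xi(s))\ge\lambda m-\Lambda$ there. Integration gives
$$F(\rho(x))-F(\xi(t))\ge(m-0.2\,\gamma)\lambda t.\tag5$$
If $|v|\ge2\gamma$ held on all of $(0,s_0]$, then (5) would give $F(\rho(x))-F(x)\ge18e(x)$. But (3) and the choice of $p(x)$ bound this difference by $12e(x)$. So $|v(s)|<2\gamma$ for some $s$.

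Suppose that $\liminf_{s\downarrow0}|v(s)|>c_n\gamma$. For $i=1,\dots,7^n$, put $m_i=4^i\gamma$ and let $s_i$ be the least $s>0$ with $|v(s)|=m_i$. Then $s_1>s_2>\cdots$, and $|v|\ge m_i$ on $(0,s_i]$. Put
$$u_i=\frac{v(s_i)}{m_i},\qquad \ell_i=\lambda s_i,\qquad d_i=\frac{\rho(x)-\xi(s_i)}{\ell_i},\qquad\Delta_i=F(\rho(x))-F(\xi(s_i)).$$
We have $|u_i|=1$ and $|d_i|\le1$. By (5), and by (4) with $y=\rho(x)$,
$$(m_i-0.2\,\gamma)\ell_i\le\Delta_i\le(m_i\langle u_i,d_i\rangle+0.8\,\gamma)\ell_i .\tag6$$
Hence $\langle u_i,d_i\rangle\ge1-\gamma/m_i\ge3/4$.

For $j>i$, apply (4) at $(\xi(s_j),s_j)$ with $y=\xi(s_i)$:
$$\Delta_j-\Delta_i\le m_j\langle u_j,\ell_jd_j-\ell_id_i\rangle+0.8\,\gamma\ell_i .$$
Together with (6), this yields
$$m_j\ell_i\langle u_j,d_i\rangle\le\Delta_i+(m_j\ell_j-\Delta_j)+0.8\,\gamma\ell_i\le(m_i+2\gamma)\ell_i .$$
Thus $\langle u_j,d_i\rangle\le3/8$, and consequently $|u_i-u_j|\ge3/8$. By comparison of volumes, there are at most $(19/3)^n<7^n$ unit vectors separated in this way. This is a contradiction.

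Hence $\liminf_{s\downarrow0}|v(s)|\le c_n\gamma$. Every cluster point of $v(s)+p(x)$ belongs to $\partial_cf(\rho(x))$, by upper semicontinuity and convexity. Assertion 1 follows. □

Call a compact convex set $A$ *admissible* if $o\in A\subseteq C\setminus K$. Under (B2), each compact subset of $C\setminus K$ lies in an admissible set.

**Lemma 3.3:** *Assume (B1).*

1. *Let $A\subseteq C\setminus K$ be compact and $0<\varepsilon\le\operatorname{dist}(A,K)/3$. Then every $x$ near $0$ with $\operatorname{dist}(A,\partial_cf(x))\le\varepsilon$ belongs to $\Sigma_\varepsilon$.*
2. *If (B2) holds as well, then for each $\varepsilon>0$ there is an admissible $A$ such that*
$$\operatorname{dist}(A,\partial_cf(x))\to0,\qquad g_A(x)-g(x)=o(|x|)\qquad(x\to0,\ x\in\Sigma_\varepsilon).\tag7$$
*Every larger admissible set has the same property.*

*Proof:*

ad 1.: For $x$ near $0$, the set $\partial_cf(x)$ contains a point of $K_\varepsilon$. It also contains a point within distance $\varepsilon$ of $A$. These two points are at least $\varepsilon$ apart.

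ad 2.: The midpoints of pairs $a,b\in C$ with $|a-b|\ge\varepsilon$ form a compact subset of $C\setminus K$. Let $A$ be an admissible set containing them. The first relation in (7) follows from upper semicontinuity. The second follows from the first and (2). □

These two lemmas already give a propagation result under (B1) alone. Let $p\in C\setminus K$ and $h\ne0$ satisfy $\langle p,h\rangle=g(h)$. Take $A=\{p\}$ and $\gamma$ small. Then $t\mapsto\rho(th)=th+o(t)$ is, for small $t\ge0$, a continuous curve in some $\Sigma_\varepsilon$.

For admissible $A$ and $0<\delta<\operatorname{dist}(A,K)$, put
$$T(A,\delta)=\{0\}\cup\{h\mid g_A(h)-g(h)<\delta|h|\},\qquad U(A,\delta)=\pi(A_\delta\setminus C).$$

**Lemma 3.4:** *Assume (B2).*

1. *There are germ homotopy equivalences $j_{A,\delta}:T(A,\delta)\to\operatorname{cone}U(A,\delta)$. If $A\subseteq A'$ and $\delta\le\delta'$, then $j_{A,\delta}$ and $j_{A',\delta'}$ commute with the inclusions up to germ homotopy.*
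2. *Each $U(A,\delta)$ lies in some $U_k$. Conversely, for each $k$ and all sufficiently large admissible $A$, one has $U_k\subseteq U(A,\delta)$ for every $\delta$.*

*Proof:*

ad 1.: Consider the open set
$$Z=\{(w,h)\in A_\delta\times\mathbb R^n\mid\langle w,h\rangle<g(h)\}.$$
Its slices in both directions are convex, since $g$ is concave. It projects onto $T(A,\delta)\setminus\{0\}$ and, by separation, onto $A_\delta\setminus C$. By fact 3, both projections are homotopy equivalences.

Every ray from $o$ meets $A_\delta\setminus C$ in an interval, possibly empty. So $\pi:A_\delta\setminus C\to U(A,\delta)$ is a homotopy equivalence too. All three maps commute with inclusions. We obtain compatible homotopy equivalences $T(A,\delta)\cap S^{n-1}\to U(A,\delta)$, and we extend them radially.

ad 2.: Let $w(\theta)$ be the last point of $C$ on the ray $o+\mathbb R_+\theta$. On $S'$ the map $w$ is inverse to $\pi$, and off $S'$ it equals $o$. If $\theta\in U(A,\delta)$, then $w(\theta)\in A_\delta$, and $A_\delta$ has positive distance from $K$. This proves the first claim.

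The set $w(U_k)$ lies in a compact subset of $C\setminus K$. If $A$ contains it, then for $\theta\in U_k$ the points just beyond $w(\theta)$ belong to $A_\delta\setminus C$. □

We can now describe the almost regular part of a neighbourhood of $0$.

**Theorem 3.1:** *Under (B1) and (B2), the sequences $(R(1/k,1/k))_k$ and $(K_{1/k})_k$ are equivalent. In particular, the sets $R(\varepsilon,r)$ determine the shape of $K$.*

*Proof:* We first show that for each $\eta>0$ there are $\delta\in(0,\eta)$, $\alpha>0$ and a continuous map $v:K_\delta\to\mathbb R^n$ with $|v|\le1$ such that
$$p\in K_\delta,\quad q\in C_\delta,\quad\langle q-p,v(p)\rangle\le\alpha\quad\Longrightarrow\quad|q-p|<\eta.\tag8$$
A point $p_0\in K$ is extreme, so it does not belong to the compact set $\operatorname{co}(C\setminus B(p_0,\eta/2))$. By strict separation there are a unit vector $v_0$ and $\alpha_0,\delta_0>0$ such that $\langle q-p,v_0\rangle>\alpha_0$ whenever $p\in B(p_0,\delta_0)$, $q\in C_{\delta_0}$ and $|q-p|\ge\eta$. A finite cover of $K$ and a partition of unity give (8).

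Call $(\varepsilon,r)$ a *stage* if $\partial_af(x)\subseteq K_\varepsilon$ on $B_r$. At a stage, fact 3 gives a continuous map
$$a:R(\varepsilon,r)\to K_{2\varepsilon}\qquad\text{with}\qquad\partial_cf(x)\subseteq B(a(x),\varepsilon).$$

Apply (8) with $\eta=\varepsilon/2$. Choose $s<r/2$ such that, on $B_{2s}$, (1) holds with $2\kappa=\alpha/4$ and $\partial_cf(x)\subseteq C_\delta$. Put $\varepsilon'=\frac12\min\{\delta,\alpha/4\}$. Choose a stage $(\varepsilon',r')$ with $r'<s$ and $(\alpha/4+2L)r'/s\le\alpha/2$, and let $a'$ be its map.

1) Let $p\in K_{2\varepsilon'}$, $|x|<r'$, $y=x+sv(p)$ and $q\in\partial_cf(y)$. Take $p_0\in K$ with $|p-p_0|<2\varepsilon'$. Inequality (1) for the points $0$ and $y$ gives
$$\langle q-p,v(p)\rangle\le2\varepsilon'+\alpha/4+(\alpha/4+2L)r'/s\le\alpha .$$
By (8), $\partial_cf(y)\subseteq B(p,\eta)$. Hence $y\in R(\varepsilon,r)$.

In particular, $b(p)=sv(p)$ maps $K_{2\varepsilon'}$ into $R(\varepsilon,r)$, and $|a(b(p))-p|<3\varepsilon/2$. Since $2\varepsilon'<\varepsilon/2$, the map $a\circ b$ is linearly homotopic in $K_{2\varepsilon}$ to the inclusion.

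2) Let $x\in R(\varepsilon',r')$, $p=a'(x)$ and $y=x+tv(p)$ with $0<t\le s$. Inequality (1) for $x$ and $y$ gives $\langle q-p,v(p)\rangle\le\alpha/4+\varepsilon'\le\alpha$ for all $q\in\partial_cf(y)$. So again $y\in R(\varepsilon,r)$.

Move $x$ linearly to $x+sv(p)$, and from there linearly to $sv(p)$. By 1), the second segment also stays in $R(\varepsilon,r)$. Thus $b\circ a'$ is homotopic to the inclusion.

Repeating the construction from the stage $(\varepsilon',r')$ produces the maps required in Definition 2.4. □

This gives a connectedness criterion which allows nonconvex subdifferentials of Lipschitzian functions (compare [11, Lemma 3.1]).

**Corollary 3.1:** *Assume (B1) and (B2), and let $0\le m\le n-2$ be an integer. If $\Sigma$ has $(n-m-1)$-dimensional Hausdorff measure zero near $0$, then $K$ is $m$-connected in the sense of shape. In particular, $\tilde{\check H}{}^i(K)=0$ for $i\le m$.*

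*Proof:* Let $r$ be small. A piecewise linear sphere of dimension at most $m$ in $R(\varepsilon,r)$ bounds a piecewise linear disc in $B_r$. Almost every small translate of this disc misses $\Sigma$. Hence the open set $R(\varepsilon,r)$ is $m$-connected. Apply Theorem 3.1. □

The singular part is described by the complement of $K$.

**Theorem 3.2:** *Under (B1) and (B2), the sequences of germs $(\Sigma_{1/k})_k$ and $(\operatorname{cone}U_k)_k$, taken for large $k$, are equivalent. In particular, for every $q\ge0$,*
$$\varinjlim_{\varepsilon\downarrow0}H_q(\Sigma_\varepsilon,\Sigma_\varepsilon\setminus\{0\})\;\cong\;\tilde H_{q-1}(S^{n-1}\setminus K')\;\cong\;\tilde{\check H}{}^{\,n-1-q}(\partial_af(0)).\tag9$$

*Proof:* Now call $(\varepsilon,A,\delta,k)$ a *stage* if $\varepsilon\le\operatorname{diam}K$, the set $A$ is admissible and satisfies (7), $\delta<\operatorname{dist}(A,K)$, and $U(A,\delta)\subseteq U_k$. By (7), the set $\Sigma_\varepsilon$ lies, near $0$, in $T(A,\tilde\delta)$ for every $\tilde\delta>0$. So a stage defines a germ map
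$$\alpha:\ \Sigma_\varepsilon\subseteq T(A,\delta)\xrightarrow{\ j_{A,\delta}\ }\operatorname{cone}U(A,\delta)\subseteq\operatorname{cone}U_k .$$

Given a stage, we make the following choices in order.

- By Lemma 3.4, take an admissible $A^*\supseteq A$ with $U_k\subseteq U(A^*,\tilde\delta)$ for every $\tilde\delta$.
- Put $\varepsilon'=\min\{\varepsilon/2,\operatorname{dist}(A^*,K)/3\}$. Choose a stage $(\varepsilon',A',\delta',k')$ with $A'\supseteq A^*$ and $k'>k$, and let $\alpha'$ be its germ map.
- Let $\rho$ be given by Lemma 3.2 for $A^*$ and $\gamma=\varepsilon'/c_n$. By Lemma 3.3, $\rho$ maps a neighbourhood of $0$ into $\Sigma_{\varepsilon'}$. By (7), it is the identity on $\Sigma_\varepsilon$ near $0$.
- Choose $\delta^*\le\min\{\delta,\delta'\}$ so small that $11\delta^*/\gamma\le1/2$ and $\delta^*(1+22L/\gamma)\le\delta'/2$.

For small $x\in T(A^*,\delta^*)$, Lemma 3.2 gives $|\rho(x)-x|\le11\delta^*|x|/\gamma\le|x|/2$. Hence $\rho:T(A^*,\delta^*)\to\Sigma_{\varepsilon'}$ is a germ map.

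The function $g_{A^*}-g$ is $2L$-Lipschitzian and majorizes $g_{A'}-g$. So for such $x\ne0$, the segment $[x,\rho(x)]$ lies in $T(A',\delta')\setminus\{0\}$. Therefore
$$\rho:T(A^*,\delta^*)\to T(A',\delta')\quad\text{is germ homotopic to the inclusion.}\tag{10}$$

Let $\iota:\operatorname{cone}U_k\to\operatorname{cone}U(A^*,\delta^*)$ be the inclusion. Writing $j^{-1}$ for a germ homotopy inverse, define
$$\beta=\rho\circ j_{A^*,\delta^*}^{-1}\circ\iota:\ \operatorname{cone}U_k\to\Sigma_{\varepsilon'} .$$

1) Near $0$, the set $\Sigma_\varepsilon$ lies in $T(A,\delta^*)$, which is contained in both $T(A,\delta)$ and $T(A^*,\delta^*)$. By Lemma 3.4, $\iota\circ\alpha$ is therefore germ homotopic to the restriction of $j_{A^*,\delta^*}$ to $\Sigma_\varepsilon$. Hence $\beta\circ\alpha$ is germ homotopic to $\rho|_{\Sigma_\varepsilon}$, which is the inclusion.

2) By (10) and Lemma 3.4, $\alpha'\circ\beta$ is germ homotopic to the inclusion $\operatorname{cone}U_k\subseteq\operatorname{cone}U_{k'}$.

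Iteration proves the equivalence. The local homology of $\operatorname{cone}U_k$ in degree $q$ is $\tilde H_{q-1}(U_k)$, with the convention $\tilde H_{-1}(\emptyset)=\mathbb Z$. Since the open sets $U_k$ increase to $U$, the first isomorphism in (9) follows. The second is Alexander duality. □

**Example 3.1:** Condition (B1) cannot be dropped. Near the origin of $\mathbb R^2$, let
$$f(x)=x_1\cos\vartheta(x)+x_2\sin\vartheta(x),\qquad\vartheta(x)=\sin\log\log(1/|x|),\qquad f(0)=0 .$$
Then $K$ is a circular arc, so (B2) holds. But $\Sigma=\{0\}$ and $R(\varepsilon,r)$ is a punctured disc, so both conclusions fail.

The threshold $\varepsilon$ cannot be dropped either. The function $f(x)=-|x_1|-x_1^2|x_2|$ satisfies (B1) and (B2), with $K=\{(\pm1,0)\}$. The set $\Sigma$ consists of both axes, whereas for small $\varepsilon$ the germ of $\Sigma_\varepsilon$ is the $x_2$-axis.

The next theorem shows that (B2) is sharp. By Lemma 3.1, it covers every set $K$ which can occur under (B1) and violates (B2).

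**Theorem 3.3:** *Let $K\subseteq\mathbb R^n$ be compact, lie in the boundary of $C=\operatorname{co}K$, and contain a non-extreme point of $C$. Then there is a Lipschitzian function $f$, with $f-2|\cdot|^2$ concave and $\partial_af(0)=K$, such that*

1. *$(R(1/k,1/k))_k$ is not equivalent to $(K_{1/k})_k$;*
2. *$(\Sigma_{1/k})_k$ is not equivalent to any increasing sequence of cones over proper open subsets of $S^{n-1}$.*

*Proof:* Necessarily $n\ge2$. Let $q\in K$ be non-extreme. Write it as a convex combination, with positive weights, of a finite set $P\subseteq K\setminus\{q\}$. Choose a sequence $q_j\in K$ which clusters at every point of $K$ and equals $q$ infinitely often. Put $P_j=P$ if $q_j=q$, and $P_j=\{q_j\}$ otherwise.

Choose $x_j$ with $|x_j|=4^{-j}$ and $\langle q_j,x_j\rangle=g(x_j)$. Then $g_{P_j}(x_j)=g(x_j)$. With $\eta_j=|x_j|/4$, define
$$\phi_j(x)=g_{P_j}(x)+|x-x_j|^2-\tfrac12\eta_j^2,\qquad\psi_j(x)=\langle q_j,x\rangle+2|x-x_j|^2-\tfrac12\eta_j^2-\zeta_j^2 .$$
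Here $0<\zeta_j<\eta_j/2$ is so small that $\phi_j<g$ on the closure of $B(x_j,\zeta_j)$. Let $f$ be the infimum of $g$ and all $\phi_j,\psi_j$.

Outside $B(x_j,\eta_j)$, both $\phi_j$ and $\psi_j$ exceed $g$. The closures of these balls are disjoint. Hence $f$ is an attained infimum of smooth functions, it is Lipschitzian, and $f-2|\cdot|^2$ is concave.

A Dini subgradient of $f$ equals the gradient of any active smooth function. Such a gradient lies in $K$ or, at points of $B(x_j,\eta_j)$, within $4\eta_j$ of $K$. Thus $\partial_af(0)\subseteq K$.

We have
$$\psi_j(x)-\phi_j(x)=\max_{a\in P_j}\langle q_j-a,x\rangle+|x-x_j|^2-\zeta_j^2 ,$$
where the maximum is nonnegative and vanishes at $x_j$. So $D_j=\{\psi_j\le\phi_j\}$ is a convex body in the closure of $B(x_j,\zeta_j)$, with $x_j$ in its interior. On $D_j$ we have $f=\psi_j$. Hence the interior of $D_j$ misses $\Sigma$ and $\nabla f(x_j)=q_j$. This gives $\partial_af(0)=K$.

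At a boundary point $x$ of $D_j$, both $\psi_j$ and a smooth piece of $\phi_j$ are active, and their gradients belong to $\partial_cf(x)$. Put $\varepsilon=\operatorname{dist}(q,P)/2$. For all large $j$ with $q_j=q$, it follows that $\operatorname{bd}D_j\subseteq\Sigma_\varepsilon$.

ad 1.: For $k'\ge k\ge1/\varepsilon$, the set $R(1/k',1/k')$ contains the interiors of infinitely many of these bodies. They lie in different components of $R(1/k,1/k)$. So the inclusion cannot factor up to homotopy through a set $K_\delta$, which has finitely many components.

ad 2.: The spheres $\operatorname{bd}D_j\subseteq\Sigma_\varepsilon$ tend to $0$. They are nontrivial in $H_{n-1}(\Sigma\setminus\{0\})$, since they surround $x_j\notin\Sigma$. But $H_{n-1}$ vanishes on proper open subsets of $S^{n-1}$. So the inclusion $\Sigma_\varepsilon\subseteq\Sigma$ cannot factor, up to germ homotopy, through a cone over such a set. □

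Finally, condition (B3) makes the threshold unnecessary.

**Theorem 3.4:** *Under (B3), the singular set $\Sigma$ is germ homotopy equivalent to $\operatorname{cone}(S^{n-1}\setminus K')$. In particular, for every $q\ge0$,*
$$H_q(\Sigma,\Sigma\setminus\{0\})\cong\tilde{\check H}{}^{\,n-1-q}(\partial_af(0)).$$

*Proof:* We shrink the constants $r_1,t_0$ of (F2) as needed. Let $\Phi_t$ be the space component of $\Theta_t$. Let $M$ and $M_0$ be the graphs of $\partial_cf$ and $\partial_af$ over $B_{r_1}$. Then $M_0$ is closed in $M$. By (F1) and Minty's parametrization [17, Theorem 12.15], $M$ is a topological $n$-manifold. The variational equation gives, uniformly on bounded sets,
$$\partial_x\Phi_t=I+O(t),\qquad\partial_p\Phi_t=-t\,(H_{pp}+o(1)).\tag{11}$$

1) *Inverting $\Phi_t$ on $M$* (compare [3]). Suppose that two points of $M$, with difference $(\Delta x,\Delta p)$, have the same image. By (11), $\Delta x=t(\bar H+o(1))\Delta p$, where the averaged Hessian $\bar H$ is uniformly positive definite and bounded. By (F1), $\langle\Delta p,\Delta x\rangle\le c|\Delta x|^2$. For small $t_0$ and $0<t<t_0$, this forces $\Delta p=\Delta x=0$.

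By invariance of domain, $(t,m)\mapsto(t,\Phi_t(m))$ is an open embedding of $(0,t_0)\times M$. We may assume that $|\Phi_t(x,p)-x|\le Wt<r_1/4$ for a constant $W$. By compactness, the image then meets $(0,t_0)\times B_{r_1/2}$ in a relatively closed, nonempty set. It therefore contains this connected set.

Thus for $y\in B_{r_1/2}$ there is a unique $m_t(y)\in M$ with $\Phi_t(m_t(y))=y$, and it depends continuously on $(t,y)$. Let $X_t(y)$ be its space component, and put $X_0(y)=y$. Then $X$ is continuous up to $t=0$. We have
$$m_t(y)\notin M_0\ \Longrightarrow\ X_t(y)\in\Sigma,\tag{12}$$
$$m_t(y)\in M_0\ \Longrightarrow\ y\notin\Sigma\ \text{ and }\ m_s(y)\in M_0\ \text{ for }0<s<t.\tag{13}$$
Here (12) holds because $\partial_cf\ne\partial_af$ at $X_t(y)$. Statement (13) follows from (F2), which gives $m_s(y)=\Theta_{t-s}(m_t(y))$.

2) *The model cone.* The level set $S_0=\{H(0,\cdot)=0\}$ is a positively curved convex hypersurface which contains $K$ and surrounds $o$. So $\pi$ identifies $(S_0,K)$ with $(S^{n-1},K')$.

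The map $(t,p)\mapsto-tH_p(0,p)$ is a $C^1$ diffeomorphism from $(0,\infty)\times S_0$ onto $\mathbb R^n\setminus\{0\}$. By (11) and Hamilton's equations, in these coordinates the derivative of $(t,p)\mapsto\Phi_t(0,p)$ tends to the identity as $t\to0$. Hence, for small $t_0$, this map parametrizes a neighbourhood of $0$ as a cone over $S_0$. Put
$$\Gamma=\{\Phi_t(0,p)\mid p\in K,\ 0<t<t_0\},\qquad Y=\mathbb R^n\setminus\Gamma .$$
The germ of $Y$ is homeomorphic to that of $\operatorname{cone}U$, and $\Sigma\subseteq Y$ by (F2).

3) *Deforming $Y$ into $\Sigma$.* For small $y\in Y\setminus\{0\}$, put
$$I(y)=\{t\in(0,t_0)\mid m_t(y)\notin M_0\ \text{ and }\ X_s(y)\ne0\text{ for all }s\in[0,t]\}.$$
By (13), this is an interval. For fixed $t$, the condition $t\in I(y)$ is open in $y$.

We claim that, for each $\tau\in(0,t_0)$, the interval $I(y)$ meets $(0,\tau]$ if $y$ is small enough. Since $0\in\Sigma$, (13) gives $m_\tau(0)\notin M_0$. So $m_\tau(y)\notin M_0$ for small $y$. If $X_s(y)$ has no zero in $[0,\tau]$, then $\tau\in I(y)$. Otherwise let $t_1$ be its first zero. Then $m_{t_1}(y)=(0,p)$ with $p\notin K$, because $y\notin\Gamma$. Hence all $t$ slightly smaller than $t_1$ belong to $I(y)$.

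By the claim, there is a continuous function $\omega(y)>\inf I(y)$ which tends to $0$ with $y$. Fact 3 gives a continuous selection $t(y)\in I(y)\cap(0,\omega(y))$. Define
$$h_\sigma(y)=X_{\sigma t(y)}(y),\qquad h_\sigma(0)=0\qquad(0\le\sigma\le1).$$
This is a germ homotopy starting at the identity. By (12) and (13), $h_1$ takes values in $\Sigma$, and every $h_\sigma$ maps $\Sigma$ into $\Sigma$.

It remains to show that $h_\sigma(y)\in Y$. Suppose that $X_s(y)=\Phi_t(0,p)\in\Gamma$, where $p\in K$ and $0<s\le t(y)$. By (F2), $m_s(y)=\Theta_t(0,p)$, so $y=\Phi_{t+s}(0,p)$. For small $y$, the number $s$ is small, and so is $t$ by 2). Hence $t+s<t_0$ and $y\in\Gamma$, a contradiction.

Thus $h_1$ is a germ homotopy inverse of the inclusion $\Sigma\subseteq Y$. The homology formula follows from Alexander duality. □

**Example 3.2:** Let $K\subseteq S^3$ be a knot and $f(x)=\min_{p\in K}\langle p,x\rangle$ on $\mathbb R^4$. As in [11], $\partial_af(0)=K$, and (B3) holds with $H=|p|^2-1$. The subdifferential is always a topological circle, and the local homology of $\Sigma$ is always that of a plane. By Theorem 3.4, however, $\Sigma\setminus\{0\}$ has the homotopy type of the knot complement. The singular sets belonging to the trefoil and to the unknot therefore have non-homeomorphic germs.

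## 4 Conclusions

Under (B1) and (B2), the topological types found in [11] have a direct meaning. The shape of the subdifferential is that of the almost regular set. Its Čech cohomology is the limiting local homology of the sets $\Sigma_\varepsilon$, and its position in the sphere determines their limiting local homotopy type. By Lemma 3.1, this applies, for instance, to every locally Lipschitzian function whose subdifferential at the point is countable, is not a singleton and consists of extreme points of its convex hull.

For the distance to an arbitrary closed set $A\subseteq\mathbb R^n$, Theorem 3.4 takes a simple form. The germ of the medial axis at one of its points $z$ is homotopy equivalent to the cone over $\{y\mid|y-z|=\operatorname{dist}(z,A)\}\setminus A$, the part of the touching sphere which does not touch $A$.

We do not know whether (B1) follows from (B2) when the subdifferential is totally disconnected. By Example 3.1, it does not follow for an arc.
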